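# The price of double robust inference in linear GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power is lost by tests that are robust to both weak identification and misspecification, when the pseudo-true value may be defined in any way. We use $k$ linear moment equations, $m<k$ parameters and a normal reduced form with known covariance matrix. Under homoskedasticity, the Anderson-Rubin test detects a false parameter value once its non-centrality is of larger order than $\sqrt k$. For every pseudo-true value that is invariant to repackaging the moments, double robust tests need order $\sqrt{mk}$ in the worst case, even when the model is correct. The continuous updating pseudo-true value attains this rate. When $m\to\infty$ and $k/m\to\infty$, the threshold is exactly $\sqrt{mk}$. For fixed $k$ and $m$, again under homoskedasticity, we derive the envelope of worst-case large deviation efficiency over all pseudo-true values, and show that only the continuous updating one attains it. Finally, for any covariance matrix, a double robust confidence set that shrinks whenever there is a unique true value, finite or infinite, must fail to shrink at some misspecified reduced forms with a full rank first stage.

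## 1 Introduction

For correctly specified linear models, much is known about the power of tests that are robust to weak identification, see e.g. Anderson and Rubin (1949), Moreira (2003) and Kleibergen (2005). Andrews et al. (2006) construct a power envelope. Mikusheva and Sun (2022) show that with $k$ instruments, the concentration parameter has to be large relative to $\sqrt k$.

Under misspecification, inference in the generalized method of moments (GMM) concerns a pseudo-true value, see e.g. Hall and Inoue (2003) and Hansen and Lee (2021). Kleibergen and Zhan (2021), henceforth KZ, introduced the requirement that a test be robust to misspecification and weak identification together. Their pseudo-true value minimizes the population objective function of the continuous updating estimator (CUE) of Hansen et al. (1996).

Their analysis raises three questions. First, KZ ask whether a power envelope exists under misspecification, and leave further power improvements for future work. Second, they motivate their pseudo-true value by its invariance and its link with weak identification robust tests, whereas Kolesár (2013) and Ding and Yap (2026) favor the two stage least squares (2SLS) estimand for its causal interpretation. What does this choice imply for power? Third, KZ find that their pseudo-true value is unidentified when the misspecification is as large as the identification strength, however large both are, see also Andrews (2019) and Kleibergen and Zhan (2022). Can another definition avoid this?

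We address these questions by optimizing over the pseudo-true value as well as over the test. Our setting is the normal linear model with known covariance matrix, and the first two results assume homoskedasticity.

The main result is that double robustness changes the rate at which false values can be detected. With $m$ parameters, and for pseudo-true values that are invariant to repackaging the moments, the worst-case threshold rises from $\sqrt k$ to $\sqrt{mk}$. The sample must therefore be larger by a factor of order $\sqrt m$. The CUE pseudo-true value attains the threshold, including its constant when $m\to\infty$ and $k/m\to\infty$.

The second result concerns fixed $k$ and $m$. We obtain the envelope of worst-case Hodges-Lehmann efficiency over all pseudo-true values. It equals one for alternatives within 45 degrees of the hypothesized value and falls to one half at 90 degrees. The CUE pseudo-true value attains the whole envelope, and no other does.

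The third result holds for every covariance matrix. If a double robust confidence set shrinks wherever the Anderson-Rubin set shrinks to a true value, then it suffers an identification failure at some reduced forms with a full rank first stage. Dufour (1997) derives uninformative confidence sets from a given failure of identification. Here the failure itself cannot be defined away.

Several of our tools come from elsewhere. The lower bounds use the second moment method for spiked random matrices, see Montanari et al. (2015) and Perry et al. (2018). The threshold is of the type studied by Baik et al. (2005) and Onatski et al. (2013). The test that attains it uses a sample version of the subordination function in Biane (1997). The envelope rests on a perturbation bound in the spirit of Wedin (1972). The third result is a no-retraction argument. A related obstruction appears in Kainen et al. (1999), and its constant is familiar from Katz (1983).

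The second section defines the setting. The third section contains the results on power, and the fourth the result on identification. The fifth section concludes. Proofs are collected in the Appendix.

## 2 GMM with an arbitrary pseudo-true value

Let $k>m\ge1$ and $p=m+1$. For sample size $T$, we observe the $k\times p$ standardized reduced form estimator
$$
Z=M+\xi,\qquad M=\sqrt T\,\Pi,\qquad \operatorname{vec}(\xi)\sim N(0,V),
$$
with $V$ known and positive definite, and $\Pi$ unrestricted. Homoskedasticity means $V=I_{kp}$. This is the setting of Section 4.3 of KZ, and we maintain it except in Sections 3.3 and 4. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

We represent the structural parameter $\theta$ by a unit vector $b\in\mathbb R^p$, defined up to sign, so that the moment equation reads $\Pi b=0$. The set of these vectors is $\mathbb B$, with distance $\angle(b,\tilde b)=\arccos|b'\tilde b|$. It includes the limits as $|\theta|\to\infty$, which we call infinite values.

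If $\Pi$ has rank $m$, its null vector is the unique true value. If $\Pi$ has rank $p$, the model is misspecified. The Anderson-Rubin statistic and the misspecification statistic are
$$
AR(b)=|Zb|^2,\qquad J=\min_{b\in\mathbb B}AR(b).
$$
The statistic $AR(b)$ is $\chi^2(k)$ with non-centrality $|Mb|^2$, which is $T$ times the population CUE objective function.

**Running example 1: Linear asset pricing model.** Let $\bar R$ contain the average returns and $\hat\beta$ the estimated betas. Let $\Omega$ and $Q$ be the covariance matrices of the errors and the factors. Then $Z=\sqrt T\,\Omega^{-1/2}(\bar R,\ \hat\beta Q^{1/2})$, and for risk premia $\theta$ the vector $b$ is proportional to $(1,-\theta'Q^{-1/2})'$.

**Running example 2: Linear IV regression model.** Let $y$ be the outcome, $X$ the endogenous regressors, $W$ the instruments and $\Omega$ the reduced form covariance matrix. Then $Z=(W'W)^{-1/2}W'(y,X)\Omega^{-1/2}$, and $b$ is proportional to $\Omega^{1/2}(1,-\theta')'$.

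**Definition 1.** A *pseudo-true value* is any map $\tau:\mathbb R^{k\times p}\to\mathbb B$ such that $\Pi\tau(\Pi)=0$ whenever $\Pi$ has rank $m$. It is *invariant* if $\tau(O\Pi)=\tau(\Pi)$ for all orthogonal $O$. It is a *CUE pseudo-true value* if $\tau(\Pi)$ minimizes $|\Pi b|^2$ for every $\Pi$.

A non-singular recombination of the assets or instruments acts on the standardized $\Pi$ as an orthogonal matrix. Invariance thus means that repackaging does not change the target. The 2SLS, generalized least squares and CUE estimands have this property.

**Definition 2.** A family of tests $\psi_b(Z)\in[0,1]$, $b\in\mathbb B$, is *double robust* for $\tau$ at level $\alpha$ if $E_\Pi\,\psi_{\tau(\Pi)}(Z)\le\alpha$ for every $\Pi$.

We evaluate power at correctly specified alternatives only. All pseudo-true values agree there, so tests designed for different targets can be compared.

## 3 Power

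### 3.1 The detection threshold

The power that a family of tests guarantees at non-centrality $\lambda>0$ is
$$
\mathcal P(\lambda)=\inf\{E_\Pi\psi_b(Z):\ b\in\mathbb B,\ \operatorname{rank}\Pi=m,\ |Mb|^2\ge\lambda\}.
$$
By continuity, excluding alternatives with an infinite true value leaves this infimum unchanged.

The Anderson-Rubin test has $\mathcal P(\lambda)\to1$ when $\lambda/\sqrt k\to\infty$, whatever $m$ is. This is the optimal rate for testing that a normal mean vector is zero, see Ingster and Suslina (2003). Below, limits are taken along sequences in which $k$, $m$, $T$, $\lambda$, $\tau$ and the tests may all change.

**Theorem 1:** Assume homoskedasticity, and let the tests be double robust for $\tau$ at level $\alpha$.

**a.** For every pseudo-true value $\tau$ and $\lambda<m/2$,
$$
\mathcal P(\lambda)\le\alpha+\sqrt{\alpha\left[(1-2\lambda/m)^{-1/2}-1\right]}.
$$

**b.** If $\tau$ is invariant, $k/m\to\infty$, $\lambda/\sqrt{mk}\to c\in[0,1)$ and $\alpha\to\alpha_0$, then
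$$
\limsup\mathcal P(\lambda)\le\alpha_0+\sqrt{\alpha_0\left[(1-c^2)^{-1/2}-1\right]}.
$$

**Proof.** See the Appendix. ∎

The proof uses a misspecified $M$ whose singular values all equal $\sqrt\lambda$. Whatever value $b$ is assigned to it, the test of $b$ must usually accept there. Deleting one direction orthogonal to $b$ from $M$ gives a correct model in which $b$ is false. When that direction is unknown, the deletion is hard to detect.

We next construct tests that match these bounds. For $z<J$, define
$$
R(z)=z-k+k\operatorname{tr}(Z'Z-zI_p)^{-1}.
$$
Evaluated somewhat below $J$, this corrects $J-k$ for the downward push that the other characteristic roots of $Z'Z$ exert on the smallest one.

**Theorem 2:** Assume homoskedasticity, and let $\tau$ be a CUE pseudo-true value.

**a.** For all $k>m$, the tests that reject $b$ when
$$
\sqrt{AR(b)}-\sqrt J>3\left(\sqrt p+\sqrt{2\log(3/\alpha)}\right)
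$$
are double robust at level $\alpha$. For fixed $\alpha$, they have $\mathcal P(\lambda)\to1$ when $\lambda/\sqrt{mk}\to\infty$.

**b.** Fix $c>1$ and set
$$
s=\sqrt{mk},\qquad \delta=\frac{c-1}5,\qquad \gamma=\frac{1-(1+\delta)^{-2}}2,\qquad \eta=\frac{\gamma\delta}2 .
$$
Consider the tests that reject $b$ when both
$$
AR(b)>k+(c-\delta/2)s\qquad\text{and}\qquad R(J-\eta s)\le\delta s .
$$
If $m\to\infty$ and $k/m\to\infty$, they are double robust at a level that tends to zero, and $\mathcal P(cs)\to1$.

**Proof.** See the Appendix. ∎

**Corollary 1.** Assume homoskedasticity.

**a.** Fix $\alpha$ and take any sequence with $k>m$. If $\lambda/\sqrt{mk}\to0$, all double robust tests for invariant pseudo-true values have $\limsup\mathcal P(\lambda)\le\alpha$. Invariance is not needed when $k/m$ is bounded. If $\lambda/\sqrt{mk}\to\infty$, the CUE pseudo-true value admits double robust tests with $\mathcal P(\lambda)\to1$.

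**b.** Let $m\to\infty$, $k/m\to\infty$ and $\lambda=c\sqrt{mk}$. If $c<1$, all double robust tests for invariant pseudo-true values whose level tends to zero have $\mathcal P(\lambda)\to0$. If $c>1$, the CUE pseudo-true value admits double robust tests whose level tends to zero and for which $\mathcal P(\lambda)\to1$.

**Proof.** For the first claim, pass to a subsequence on which $k/m$ is bounded or diverges. In the bounded case $\lambda/m\to0$, so Theorem 1a applies. Otherwise Theorem 1b applies with $c=0$. The other claims restate Theorems 1b and 2. ∎

In the range $\sqrt k\ll\lambda\ll\sqrt{mk}$, the Anderson-Rubin test thus guarantees power close to one, while no size correct test of the hypothesis of KZ guarantees more than trivial power.

### 3.2 The power envelope and the choice of pseudo-true value

We now fix $k$, $m$, $\alpha$ and $\tau$, and let $T\to\infty$. Let $\Pi_0$ have rank $m$ and true value $b_0\ne b$. Let $d$ be the distance from $\Pi_0$ to the set $\{\Pi:\tau(\Pi)=b\}$.

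By the Neyman-Pearson lemma, a double robust test accepts $b$ at $\Pi_0$ with probability at least $\Phi(\Phi^{-1}(1-\alpha)-\sqrt T d)$. Conversely, let $r^2$ be the $1-\alpha$ quantile of $\chi^2(kp)$, and reject $b$ when $Z$ is farther than $r$ from $\{\sqrt T\Pi:\tau(\Pi)=b\}$. This test is double robust, and it accepts at $\Pi_0$ with probability at most $\Pr(|\xi|\ge\sqrt Td-r)$.

The smallest attainable type II error is therefore $\exp(-Td^2/2+o(T))$. For the Anderson-Rubin test it is $\exp(-T|\Pi_0b|^2/2+o(T))$. The ratio $d^2/|\Pi_0b|^2$ is the Hodges-Lehmann efficiency: the fraction of the sample with which the Anderson-Rubin test reaches the same small error. Its worst value at angle $\varphi\in(0,\pi/2]$ is
$$
e_\tau(\varphi)=\inf\left\{\frac{|\Pi-\Pi_0|^2}{|\Pi_0\tau(\Pi)|^2}:\ \Pi\in\mathbb R^{k\times p},\ \operatorname{rank}\Pi_0=m,\ \angle(\tau(\Pi),b_0)=\varphi\right\}.
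$$

**Theorem 3:** Assume homoskedasticity and $k>m\ge1$. Every pseudo-true value, invariant or not, satisfies
$$
e_\tau(\varphi)\le e^*(\varphi)=\min\left\{1,\frac1{2\sin^2\varphi}\right\},\qquad 0<\varphi\le\pi/2 .
$$
Moreover, the following are equivalent:

1. $\tau$ is a CUE pseudo-true value.
2. $e_\tau(\varphi)=e^*(\varphi)$ for all $\varphi$.
3. $e_\tau(\pi/4)=1$ and $e_\tau(\pi/2)=1/2$.

**Proof.** See the Appendix. ∎

The proof shows that full efficiency at 45 degrees forces the first order condition on which the score test of KZ is based. Efficiency one half at 90 degrees then selects the minimizer among the stationary points.

**Running example 2: Linear IV regression model.** The 2SLS estimand has $e_\tau\equiv0$. To see this, normalize $\Omega=I_p$ and let $u_1,\dots,u_p$ be orthonormal. Take $\Pi=(u_1,\varepsilon a,u_3,\dots,u_p)$, where $a$ is a unit vector in the span of $u_1,u_2$ with $a'u_1=\varepsilon\theta_1$. Its 2SLS estimand is $(\theta_1,0,\dots,0)'$. As $\varepsilon\to0$, $\Pi$ tends to a rank $m$ matrix $\Pi_0$ with $|\Pi_0\tau(\Pi)|^2=1/(1+\theta_1^2)$. Varying $\theta_1$ produces every angle.

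### 3.3 General covariance matrices

For general $V$, let $|\Pi|_V^2=\operatorname{vec}(\Pi)'V^{-1}\operatorname{vec}(\Pi)$. The population CUE objective function is $Q_\Pi(b)=\min\{|\Pi-\tilde\Pi|_V^2:\tilde\Pi b=0\}$, see Section 2.1 of KZ. The reasoning of Section 3.2 gives the worst-case efficiency
$$
e_\tau=\inf\left\{\frac{|\Pi-\Pi_0|_V^2}{Q_{\Pi_0}(\tau(\Pi))}:\ \operatorname{rank}\Pi_0=m,\ \Pi_0\tau(\Pi)\neq0\right\}.
$$

**Proposition 1.** If $\tau(\Pi)$ minimizes $Q_\Pi$ for every $\Pi$, then $e_\tau\ge1/4$, whatever $V$ is. For each $\varepsilon>0$ there is a $V$, with $k=2$ and $m=1$, for which every pseudo-true value has $e_\tau\le1/4+\varepsilon$.

**Proof.** See the Appendix. ∎

## 4 Identification

The Anderson-Rubin confidence set shrinks to a point of $\mathbb B$ at every $\Pi$ of rank $m$. This includes infinite true values, and is the reason why the test has power against distant alternatives when the first stage is weak. The next theorem shows what it costs to keep this property.

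**Theorem 4:** Fix $k>m\ge1$, any positive definite $V$, $\alpha<1/2$ and a pseudo-true value $\tau$ that does not depend on $T$. Let $C_T\subset\mathbb B$ be confidence sets with $\Pr_\Pi(\tau(\Pi)\in C_T)\ge1-\alpha$ for all $\Pi$ and $T$. Suppose that the angular diameter of $C_T$ tends to zero in probability at every $\Pi$ of rank $m$.

Then there is a set of matrices $\Pi$ of rank $p$, with Hausdorff dimension at least $kp-2$, at each of which
$$
\liminf_{T\to\infty}\Pr\nolimits_\Pi(\operatorname{diam}C_T>r)\ge1-2\alpha\qquad\text{for all }r<\pi/3 .
$$

**Proof.** See the Appendix. ∎

At these reduced forms the first stage has full rank, so rank statistics diverge at rate $T$. For comparison, the reduced forms with a rank deficient first stage have codimension $k-m+1$.

Under homoskedasticity, the CUE pseudo-true value is discontinuous where the two smallest singular values of $\Pi$ coincide. This set has dimension $kp-2$, which is the least that Theorem 4 allows. The 2SLS estimand is continuous at every full rank first stage, so its confidence sets must violate the hypothesis of the theorem.

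## 5 Conclusions

In the homoskedastic normal linear model, double robustness has a cost even when the model is correct. For invariant pseudo-true values, the worst-case detection threshold rises by a factor of order $\sqrt m$. For all pseudo-true values, the worst-case large deviation efficiency is at most one half. The choice made by KZ minimizes both losses, and an identification failure of the kind they found is shared by all confidence sets that meet the conditions of Theorem 4.

The negative results carry over to any larger model that contains ours. The positive results use normality and a known covariance matrix, and our tests are designed to attain the bounds, not to perform well at small $m$. We have not determined the threshold for non-invariant pseudo-true values when $k/m\to\infty$, or for nonlinear moment equations.

## Appendix: Lemmas and proofs

### A.1 Lemmas

We use three known facts. Let $\Xi$ be an $n\times p$ matrix of independent standard normal variables.

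**(F1)** For $t>0$, each of the events $\|\Xi\|>\sqrt n+\sqrt p+t$ and $\min_{|v|=1}|\Xi v|<\sqrt n-\sqrt p-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** If $x\sim N(\mu,I_k)$, then $\Pr(|x|>\sqrt{k+|\mu|^2}+t)\le e^{-t^2/2}$, and $|x|=\sqrt{k+|\mu|^2}+O_p(1)$ uniformly in $k$ and $\mu$. This is Gaussian concentration.

**(F3)** Let $g_0\in\mathbb R$, $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be standard normal, with $g_0,g,h,\Xi$ independent, and let $\chi$ be continuous. Then $g_0+\min_{|v|=1}\{|\Xi v|+\chi(v)\}$ stochastically dominates $|g|+\min_{|v|=1}\{h'v+\chi(v)\}$ (Gordon, 1988; see also Thrampoulidis et al., 2015).

**Lemma 1.** Let $u$ be uniform on the unit sphere of an $m$-dimensional subspace. If $A$ is positive semi-definite with $\operatorname{tr}A\le t<m/2$, then $Ee^{u'Au}\le(1-2t/m)^{-1/2}$.

**Proof.** Compress $A$ to the subspace, which does not raise its trace, and diagonalize it. By convexity, $Ee^{u'Au}\le Ee^{tu_1^2}$. The moments $Eu_1^{2j}=(2j-1)!!/[m(m+2)\cdots(m+2j-2)]$ are at most those of a $N(0,1/m)$ variable. ∎

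For the next lemma, $s=\sqrt{mk}$, $m\to\infty$ and $k/m\to\infty$. Hence $\sqrt k$, $m$ and $k/s$ are all $o(s)$, and $s=o(k)$. Partition $Z=(x,Y)$, where $x\sim N(\mu,I_k)$ is one column, and put $\omega=|\mu|^2$. For $z<\lambda_{\min}(Y'Y)$, define
$$
R_Y(z)=z-k+k\operatorname{tr}(Y'Y-zI)^{-1},\qquad D(z)=|x|^2-z-x'Y(Y'Y-zI)^{-1}Y'x .
$$

**Lemma 2.** Fix $\eta,C>0$.

**a.** If $z\le J-\eta s$, then $z\le\lambda_{\min}(Y'Y)-\eta s$ and $D(z)>0$. The first diagonal element of $(Z'Z-zI)^{-1}$ is $1/D(z)$, and $0\le R(z)-R_Y(z)\le k/(\eta s)$.

**b.** Let $z$ be a function of $Y$. On the event that $|z-k|\le Cs$ and $z\le\lambda_{\min}(Y'Y)-\eta s$,
$$
D(z)\le\omega-R_Y(z)+e .
$$
Here $e\ge0$ and $Ee\le\varepsilon(s+\omega)$, where $\varepsilon\to0$ depends only on $k,m,\eta,C$.

**Proof.** **a.** $D(z)$ is a Schur complement of the positive definite matrix $Z'Z-zI$. The eigenvalues of $Y'Y$ interlace those of $Z'Z$. So $\lambda_{\min}(Y'Y)\ge J$, and the difference between the two traces lies in $[0,1/(J-z)]$.

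**b.** Condition on $Y$ in the stated event, and set $e=0$ outside it. The matrix $A=Y(Y'Y-zI)^{-1}Y'$ is positive semi-definite. Its non-zero eigenvalues are $1+z/(y_i-z)$, where the $y_i$ are the eigenvalues of $Y'Y$. Therefore
$$
\|A\|=O(k/s),\qquad |A|^2=O(k),\qquad \operatorname{tr}A=k\operatorname{tr}(Y'Y-zI)^{-1}+O(m).
$$
Write $x=\mu+\epsilon$. Completing the square gives $x'Ax\ge\epsilon'A\epsilon-(\mu'A\epsilon)^2/\mu'A\mu$, where the last term is zero if $A\mu=0$. That term has mean at most $\|A\|$. Also,
$$
E|\epsilon'A\epsilon-\operatorname{tr}A|\le\sqrt2|A|,\qquad E\big||x|^2-k-\omega\big|\le\sqrt{2k+4\omega}.
$$
The claimed inequality thus holds with $Ee=O(\sqrt k+\sqrt\omega+m+k/s)$. Finally, $\sqrt\omega\le(s+\omega)/\sqrt s$. ∎

### A.2 Proof of Theorem 1

Let $\sigma=\sqrt\lambda$, $U=(I_p,0)'$ and $M=\sigma U$. Let $b$ be the pseudo-true value at this reduced form. For a unit vector $v\perp b$, set $M_v=\sigma U(I_p-vv')$. This matrix has rank $m$ and $|M_vb|^2=\lambda$, so $\psi_b$ has power at least $\mathcal P(\lambda)$ at $M_v$. Below, $u$ and $v$ are independent and uniform on the unit sphere of $b^\perp$.

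**a.** Let $L$ be the likelihood ratio of $M_v$ to $M$, averaged over $v$. By Lemma 1,
$$
E_ML^2=E\exp\{\lambda(u'v)^2\}\le(1-2\lambda/m)^{-1/2}.
$$
The Cauchy-Schwarz inequality gives $\mathcal P(\lambda)\le E_M\psi_bL\le\alpha+\sqrt{\alpha(E_ML^2-1)}$.

**b.** *Step 1: reduction to a shifted Wishart matrix.* Average $\psi_b(OZ)$ over Haar distributed orthogonal $O$. Since $\tau$ is invariant, the averaged test has level $\alpha$ at $M$. It has power at least $\mathcal P(\lambda)$ at each $M_v$, and it depends only on $Z'Z$.

Let $G$ contain the first $p$ rows of $\xi$, and $\Xi$ the other rows. Put $A=(\sigma I+G)'(\sigma I+G)$. Then $Z'Z-A$ equals $\Xi'\Xi$ under $M$ and $\Xi'\Xi-H_v$ under $M_v$, where direct expansion gives
$$
H_v=C_1vv'C_1'-C_2vv'C_2',\qquad C_1=\sigma I+G',\qquad C_2=G'.
$$
The matrix $\Xi'\Xi$ is independent of $G$. Its density on the positive definite matrices is $f(x)\propto\det(x)^ae^{-\operatorname{tr}x/2}$, with $a=(k-2p-1)/2$. Eventually $0<a<k/2$.

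By (F1) and $k/m\to\infty$, there are deterministic $t$ and $\ell$ with
$$
t^2=o(\sqrt{mk}),\qquad \ell/k\to1,\qquad \Pr(\|G\|\le t)\to1,\qquad \Pr(\lambda_{\min}(\Xi'\Xi)\ge\ell)\to1 .
$$
Define $\kappa=[(\sigma+t)^2+t^2]/(\ell-t^2)$. Then $\kappa\to0$ and $k\kappa^2/m\to c^2$. Fix $G$ with $\|G\|\le t$, and truncate the alternative densities:
$$
g_v(x)=f(x+H_v)\,1\{\lambda_{\min}(x+H_v)\ge\ell\},\qquad \bar g=E_v\,g_v .
$$
Thus $\int\bar g=1-o(1)$, uniformly in $G$.

*Step 2: the second moment.* Substitute $y=x+H_u+H_v$. Since $H_u\succeq-t^2I$, we have $\lambda_{\min}(y)\ge\ell-t^2$ wherever $g_ug_v>0$. For any $y$ that satisfies this bound, put
$$
X_v=y^{-1/2}(C_1v,\ C_2v),\qquad \Lambda=\operatorname{diag}(1,-1),\qquad B_v=X_v\Lambda X_v'=y^{-1/2}H_vy^{-1/2}.
$$
Then $\|B_v\|\le\|X_v\|^2\le\kappa<1/2$, so $x$ is positive definite. Taking $u=v$ shows that $f>0$ wherever $g_v>0$. The exponential factors of $f$ cancel, which gives
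$$
\frac{f(x+H_u)f(x+H_v)}{f(x)}=f(y)\rho^a,\qquad \rho=\frac{\det(I-B_u)\det(I-B_v)}{\det(I-B_u-B_v)} .
$$

We have $I-B_u-B_v=(I-B_v)(I-B_u)-B_vB_u$. Also $B_v(I-B_v)^{-1}=X_vK_vX_v'$, where $K_v=(\Lambda-X_v'X_v)^{-1}$ satisfies $\|K_v\|\le1/(1-\kappa)$. With $\Gamma=X_v'X_u$, it follows that
$$
1/\rho=\det(I_2-K_v\Gamma K_u\Gamma').
$$
The eigenvalues of $K_v\Gamma K_u\Gamma'$ have modulus at most $\kappa^2/(1-\kappa)^2$. The sum of their moduli is at most the nuclear norm, hence at most $|\Gamma|^2/(1-\kappa)^2$. Using $-\log(1-r)\le r/(1-r)$, we obtain
$$
\log\rho\le\frac{|\Gamma|^2}{1-2\kappa}.
$$

For fixed $y$ and $v$, the quantity $|\Gamma|^2=\sum_{i,j=1}^2(v'C_i'y^{-1}C_ju)^2$ is a positive semi-definite quadratic form in $u$. Its trace is at most $(\|C_1\|^2+\|C_2\|^2)^2\|y^{-1}\|^2\le\kappa^2$. Apply Lemma 1, and then integrate over $v$ and against $f(y)$:
$$
\int\frac{\bar g^2}{f}=E_{u,v}\int\frac{g_ug_v}{f}\le\left(1-\frac{k\kappa^2}{m(1-2\kappa)}\right)^{-1/2}=(1-c^2)^{-1/2}+o(1).
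$$

*Step 3: the power bound.* Steps 1 and 2 give $\int(\bar g-f)^2/f\le(1-c^2)^{-1/2}-1+o(1)$, uniformly over $\|G\|\le t$. Let $\alpha_G$ be the rejection probability under $M$ given $G$. By the Cauchy-Schwarz inequality, the power given $G$, averaged over $v$, is at most
$$
\alpha_G+\sqrt{\alpha_G\left[(1-c^2)^{-1/2}-1+o(1)\right]}+o(1).
$$
Take the expectation over $G$. The result follows from $E\alpha_G\le\alpha$, Jensen's inequality and $\Pr(\|G\|>t)\to0$. ∎

### A.3 Proof of Theorem 2

The statistics depend only on $Z'Z$. After a rotation we may therefore assume that only the top $p\times p$ block $\Sigma$ of $M$ is non-zero. With $G$ and $\Xi$ as above,
$$
|Zv|^2=|(\Sigma+G)v|^2+|\Xi v|^2. \tag{1}
$$
Let $N=M'M$. Under the null hypothesis, $|Mb|^2$ equals $\omega_0=\lambda_{\min}(N)$.

**a.** Put $t=\sqrt{2\log(3/\alpha)}$. By (F1), (F2) and $\sqrt{k-p}\ge\sqrt k-\sqrt p$, with probability at least $1-\alpha$ we have $\sqrt{AR(b)}\le\sqrt{k+\omega_0}+t$ and, for all unit $v$,
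$$
|(\Sigma+G)v|\ge\sqrt{\omega_0}-2\sqrt p-t,\qquad |\Xi v|\ge\sqrt k-2\sqrt p-t .
$$
By (1) and the triangle inequality in $\mathbb R^2$, this implies $\sqrt J\ge\sqrt{k+\omega_0}-\sqrt2(2\sqrt p+t)$. Hence $\sqrt{AR(b)}-\sqrt J\le3(\sqrt p+t)$.

Under an alternative with true value $b_0$, (F2) gives $\sqrt J\le|\xi b_0|=\sqrt k+O_p(1)$ and $\sqrt{AR(b)}\ge\sqrt{k+\lambda}+O_p(1)$. Moreover,
$$
\sqrt{k+\lambda}-\sqrt k\ge\tfrac13\min\{\lambda/\sqrt k,\ \sqrt\lambda\},
$$
which is of larger order than $\sqrt p$ when $\lambda/\sqrt{mk}\to\infty$.

**b.** We argue along arbitrary sequences of $(M,b)$, which gives uniformity. Note that $c-\delta=1+4\delta$, and that $R$ and $R_Y$ are increasing.

*Step 1: size under small misspecification.* If $\omega_0<(c-\delta)s$, then $AR(b)\le k+(c-\delta)s+O_p(\sqrt k)$. The first rejection condition fails with probability tending to one.

In Steps 2 and 3 we assume $\omega_0\ge(1+4\delta)s$. For $r\le3\delta s$, define
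$$
\zeta(r)=k+r-k\operatorname{tr}(N-rI)^{-1}.
$$
Eventually $\zeta'(r)\ge1-(p/m)(1+\delta)^{-2}\ge\gamma$. Put $z_0=\zeta(2\delta s)$, so that $z_0=k+O(s)$.

*Step 2: a lower bound on $J$.* We have $\|G\|^2=o_p(s)$ and $|\Sigma v|^2\ge s$ for unit $v$. So there is a deterministic $\varepsilon\to0$ such that, with probability tending to one, $|(\Sigma+G)v|^2\ge v'N_1v$ for all $v$, where $N_1=(1-\varepsilon)N$. Since $|\Xi v|^2\ge2\sqrt k|\Xi v|-k$, (1) then gives
$$
J\ge\min_{|v|=1}\{2\sqrt k\,|\Xi v|+v'N_1v\}-k .
$$
By (F3), the right-hand side plus $2\sqrt k\,g_0=o_p(s)$ stochastically dominates
$$
2\sqrt k\,|g|-k+\min_{|v|=1}\{2\sqrt k\,h'v+v'N_1v\}.
$$

Here $g$ has dimension $k-p$, so $2\sqrt k|g|-k=k+o_p(s)$. For $r=3\delta s$, completing the square shows that the minimum is at least $r-kh'(N_1-rI)^{-1}h$. The quadratic form $kh'(N_1-rI)^{-1}h$ has variance $O(k)$ and mean $k\operatorname{tr}(N-rI)^{-1}+O(\varepsilon s)$. Therefore
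$$
J\ge\zeta(3\delta s)-o_p(s)\ge z_0+\gamma\delta s-o_p(s).
$$
In particular, $z_0\le J-\eta s$ with probability tending to one.

*Step 3: a lower bound on $R$.* A rotation of the columns of $Z$ changes neither $J$ nor $R$, so we may take $N=\operatorname{diag}(\omega_1,\dots,\omega_p)$. Suppose that $z_0\le J-\eta s$ and that $r=R(z_0)\le\delta s$. Apply both parts of Lemma 2 to column $j$. The $j$-th diagonal element of $(Z'Z-z_0I)^{-1}$ is then at least
$$
\frac1{\omega_j-r+e_j}\ge\frac1{\omega_j-r}-\frac{e_j}{(\omega_j-\delta s)^2}.
$$
Here $e_j\ge0$ includes the term $k/(\eta s)$, and $Ee_j\le o(1)(s+\omega_j)$ uniformly in $j$. Hence $k\sum_je_j/(\omega_j-\delta s)^2$ has mean $o(kp/s)=o(s)$. Summing over $j$ gives
$$
r\ge z_0-k+k\operatorname{tr}(N-rI)^{-1}-o_p(s),
$$
that is, $\zeta(r)\ge z_0-o_p(s)$. But $r\le\delta s$ implies $\zeta(r)\le z_0-\gamma\delta s$. The supposed event therefore has probability tending to zero.

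Together with Step 2, this gives $R(J-\eta s)\ge R(z_0)>\delta s$ with probability tending to one. The second rejection condition then fails, so the size tends to zero.

*Step 4: power.* If $|Mb|^2\ge cs$, the first rejection condition holds with probability tending to one. Since $M$ has rank $m$, we can rotate the columns so that $Z=(x,Y)$ with $Ex=0$. Let $\tilde z$ be the unique solution of $R_Y(z)=\delta s/2$ below $\lambda_{\min}(Y'Y)$. It is a function of $Y$.

Suppose that $R(J-\eta s)>\delta s$. By Lemma 2a, eventually $R_Y(J-\eta s)>\delta s/2$, so $\tilde z<J-\eta s$. It follows that $D(\tilde z)>0$, that $\tilde z\le\lambda_{\min}(Y'Y)-\eta s$, and that $|\tilde z-k|\le(\delta/2+1/\eta)s$. Lemma 2b with $\omega=0$ now gives $e>\delta s/2$. By Markov's inequality, this has probability tending to zero. ∎

### A.4 Proof of Theorem 3

Let $b=\tau(\Pi)$. A vector at angle $\varphi$ from $b$ can be written as $b_0=b\cos\varphi-w\sin\varphi$, for a unit vector $w\perp b$. Then $\Pi_0b_0=0$ holds exactly when $\Pi_0b=a\sin\varphi$ and $\Pi_0w=a\cos\varphi$ for some $a\in\mathbb R^k$. With $x=\Pi b$ and $y=\Pi w$,
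$$
|\Pi-\Pi_0|^2\ge|a|^2-2a'(x\sin\varphi+y\cos\varphi)+|x|^2+|y|^2,\qquad |\Pi_0b|^2=|a|^2\sin^2\varphi . \tag{2}
$$
Equality holds when $\Pi_0$ agrees with $\Pi$ on the orthogonal complement of $b$ and $w$. Call that matrix $\Pi_0(a)$.

*The upper bound.* Let $\Pi$ have orthonormal columns, and take $a=2(x\sin\varphi+y\cos\varphi)$. Then $\Pi_0(a)$ has rank $m$, $|\Pi-\Pi_0(a)|^2=2$ and $|\Pi_0(a)b|^2=4\sin^2\varphi$. Thus $e_\tau(\varphi)\le1/(2\sin^2\varphi)$.

For $\varphi<\pi/2$, take any $\Pi_0$ of rank $m$ and any $b$ at angle $\varphi$ from its true value. The matrix $\Pi=\Pi_0(I-bb')$ has rank $m$, so $\tau(\Pi)=b$. Since $|\Pi-\Pi_0|^2=|\Pi_0b|^2$, we get $e_\tau(\varphi)\le1$.

*Statement 1 implies statement 2.* If $b$ minimizes $|\Pi b|$, then $x'y=0$ and $|x|\le|y|$. Put $r^2=|x|^2+|y|^2$ and $q=\max\{\cos^2\varphi,1/2\}$. Then
$$
|x\sin\varphi+y\cos\varphi|^2=|x|^2\sin^2\varphi+|y|^2\cos^2\varphi\le qr^2 .
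$$
By (2),
$$
|\Pi-\Pi_0|^2\ge|a|^2-2|a|r\sqrt q+r^2\ge(1-q)|a|^2=e^*(\varphi)|\Pi_0b|^2 .
$$

*Statement 2 implies statement 3.* This is immediate.

*Statement 3 implies statement 1.* Fix any $\Pi$ and any unit $w\perp b$. The inequality $|\Pi-\Pi_0|^2\ge e_\tau(\varphi)|\Pi_0b|^2$ extends by continuity to all $\Pi_0$ with $\Pi_0b_0=0$.

Apply it to $\Pi_0(a)$ with $\varphi=\pi/4$ and $a=\sqrt2(x+y)$. This gives $|x|^2+|y|^2\ge|x+y|^2$. Replacing $w$ by $-w$ shows that $x'y=0$. Since $w$ is arbitrary, $b$ is an eigenvector of $\Pi'\Pi$.

Next take $\varphi=\pi/2$ and $a=2x$. This gives $|x|^2+|y|^2\ge2|x|^2$, so $|\Pi b|\le|\Pi w|$ for every unit $w\perp b$. The eigenvalue of $b$ is therefore the smallest. ∎

### A.5 Proof of Proposition 1

The function $\sqrt{Q_\Pi(b)}$ is a distance from $\Pi$ to a set, so it is 1-Lipschitz in $\Pi$ for the norm $|\cdot|_V$. Let $b$ minimize $Q_\Pi$ and put $d=|\Pi-\Pi_0|_V$. Then
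$$
\sqrt{Q_{\Pi_0}(b)}\le\sqrt{Q_\Pi(b)}+d\le\sqrt{Q_\Pi(b_0)}+d\le2d .
$$

For the second claim, identify $\mathbb R^2$ with $\mathbb C$. Every real $2\times2$ matrix acts as $b\mapsto a_1b+a_2\bar b$, for unique $a_1,a_2\in\mathbb C$. Choose $V$ so that $|\Pi|_V^2=|a_1|^2+L^2|a_2|^2$. Then $Q_\Pi(b)=|a_1b+a_2\bar b|^2/(1+L^{-2})$.

Let $\Pi$ correspond to $(a_1,a_2)=(0,1)$, let $b=\tau(\Pi)$, and let $\Pi_0$ correspond to $(\bar b/b,1)$. The matrix $\Pi_0$ has rank one, with null vector $ib$. We have $|\Pi-\Pi_0|_V=1$ and $Q_{\Pi_0}(b)=4/(1+L^{-2})$. Hence $e_\tau\le(1+L^{-2})/4$, and we take $L$ large. ∎

### A.6 Proof of Theorem 4

Let $\operatorname{osc}(\Pi)$ be the limit, as $\varepsilon\downarrow0$, of the diameter of $\{\tau(\tilde\Pi):|\tilde\Pi-\Pi|<\varepsilon\}$.

*Step 1: oscillation prevents shrinking.* Let $r<\operatorname{osc}(\Pi)$. Choose two matrices within $1/T$ of $\Pi$ whose pseudo-true values are more than $r$ apart. The distributions of $Z$ at these matrices approach its distribution at $\Pi$ in total variation. At $\Pi$, the set $C_T$ therefore contains both values with probability at least $1-2\alpha-o(1)$.

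Since $\alpha<1/2$, the hypothesis of the theorem forces $\operatorname{osc}(\Pi)=0$ at every $\Pi$ of rank $m$. It remains to find enough matrices with $\operatorname{osc}(\Pi)\ge\pi/3$.

*Step 2: a disc of reduced forms.* Take a $k\times(m-1)$ matrix $\Pi_1$, a $k\times2$ matrix $U$ with orthonormal columns, and $\rho>0$, such that $(\Pi_1,U)$ has rank $p$. Define
$$
\mathcal D=\{(\Pi_1,\ \rho UA):\ A\in\mathbb R^{2\times2}\text{ symmetric positive semi-definite},\ \operatorname{tr}A=1\}.
$$
This is a closed disc, and its interior points have rank $p$. Its boundary consists of the points with $A=I_2-v_tv_t'$, where $v_t=(\cos t,\sin t)'$ and $t\in[0,\pi)$. They have rank $m$ and true value $(0',v_t')'$.

Suppose that $\operatorname{osc}<\pi/3$ throughout $\mathcal D$. By compactness, in any sufficiently fine triangulation of $\mathcal D$ the pseudo-true values at adjacent vertices are less than $\pi/3$ apart. Choose a unit representative at each vertex, using $(0',v_t')'$ on the boundary. Label each edge with the sign of the inner product of its two representatives. These inner products exceed $1/2$ in absolute value.

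The product of the labels around any triangle is $+1$. Indeed, the product does not depend on the representatives, so we may assume $b_1'b_2>1/2$ and $b_1'b_3>1/2$. The spherical triangle inequality then gives $b_2'b_3>-1/2$, and hence $b_2'b_3>1/2$.

Multiply over all triangles. Interior edges appear twice, so the product of the boundary labels is $+1$. But $v_\pi=-v_0$, so in a fine triangulation exactly one boundary label is negative. This is a contradiction. Hence $\mathcal D$ contains a point with $\operatorname{osc}\ge\pi/3$, and by Step 1 this point has rank $p$.

*Step 3: dimension.* The polar decomposition of the last two columns defines a smooth map $\Pi\mapsto(\Pi_1,U,\rho)$ on the matrices of rank $p$. Its range is a manifold of dimension $k(m-1)+(2k-3)+1=kp-2$. By Step 2, the rank $p$ matrices with $\operatorname{osc}\ge\pi/3$ are mapped onto this manifold. Locally Lipschitz maps do not increase Hausdorff dimension, so these matrices form a set of dimension at least $kp-2$. Step 1 gives the stated probability bound at each of them. ∎
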